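\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\satdqbf}{\mathsf{sat}(\mathrm{DQBF})}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\suc}{\mathrm{succ}}

\begin{document}

\title{Reducing NEXP to DQBF with three implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the known theorem that satisfiability of
{\em Dependency Quantified Boolean Formulas} (DQBF) is NEXP-complete.
The reduction starts from a one-tape non-deterministic Turing machine and outputs
a formula whose existential variables hold the five components of a transition.
Its matrix has three implications, which say how the machine starts, writes and moves.
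Together they are the definition of a run, so correctness needs no intermediate
complete problem, no analysis of tableau windows and no consistency test between
copies of a function.
The characterization of NEXP by succinct projections, due to Chen, Huang, Lu and Tan,
follows in a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many questions in verification and synthesis ask for boolean functions that meet
a specification although each of them sees only part of the input.
{\em Dependency quantified boolean formulas} (DQBF) express such questions directly,
and a number of solvers have been built for them~\cite{SW18}.
The basic fact about their complexity is the theorem of Peterson and
Reif~\cite{PR79,PRA01} that satisfiability is $\NEXP$-complete.

The theorem has been reproved and refined since.
L\"uck~\cite{Luck16} derives it from a characterization of exponential time
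by oracle machines.
Chen, Huang, Lu and Tan~\cite{CHLT22} give two proofs.
One is a brief reduction from succinct 3-colorability, which leaves the simulation
of machines to the hardness theorem for that problem~\cite{PY86}.
The other starts from a machine, and shows along the way that a language is in
$\NEXP$ exactly when it has a {\em succinct projection}.
Fung and Tan~\cite{FT23} later showed that three existential variables suffice
for hardness. We do not reprove that refinement.

The second proof in~\cite{CHLT22} is the closest to ours.
It records a run as a Cook--Levin tableau, with the state attached to the scanned cell,
and tests the entries two at a time.
A step that moves the head is then spread over three entries,
so no pair of entries shows the whole transition.
In that proof the head is required to stand still during non-deterministic steps,
and to be on the leftmost cell at acceptance.
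Six conditions are imposed on the tableau. One of them forbids a second head,
and another is a scheme of local tests to be worked out for each transition.
The conditions are compiled into a circuit, a conjunct is added to force two tuples
of Skolem functions to be copies of one tableau, and Tseitin's transformation
turns the circuit into a formula.

In this note we remove these steps by changing what the Skolem functions describe.
\begin{itemize}
\item
{\em The head is not recorded.}
Cells are numbered from the head, and the state and the direction are
functions of time alone.
The quantifier prefix thus guarantees that all cells see the same state
and the same move.
\item
{\em The two tables are not copies of each other.}
One holds the tape before the machine writes, and the other holds it just afterwards.
Writing leads from the first table to the second, and moving leads back.
The conjunct that would have tested consistency now performs the transition,
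all five components of which are visible at once.
\end{itemize}
The result is the formula in Algorithm~1.
Its three lines restate the definition of a run, and checking this
is the whole correctness proof.

The ingredients have a history.
Encoding a run by a time--space table, with separate variables for the state
at each time, is due to Cook~\cite{Cook71}.
Questioning two mutually uninformed existential players about a computation
goes back to~\cite{PR79}.
Fixing the head and shifting the tape is the moving-tape model studied by
K\r{u}rka~\cite{Kurka97}, which G\"aher and Kunze~\cite{GK21} use in their
formal proof of the Cook--Levin theorem.
Replacing acceptance by non-halting is familiar from domino problems.
Our contribution is to fit the two halves of a step to the dependency sets
of a DQBF, so that nothing else has to be enforced.

Sect.~\ref{sec:prelim} fixes the definitions.
Sect.~\ref{sec:main} proves the completeness theorem,
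and Sect.~\ref{sec:proj} deduces the characterization by succinct projections.

\section{Preliminaries}
\label{sec:prelim}

We write $\Sigma$ for $\{0,1\}$ and $[N]$ for $\{0,\ldots,N-1\}$.
A {\em DQBF} is an expression
\begin{align}
\label{eq:dqbf}
\forall \bar x\ \exists y_1(\bar z_1)\cdots\exists y_m(\bar z_m)\ \ \psi(\bar x,\bar y),
\end{align}
in which $\bar x$ and $\bar y=(y_1,\ldots,y_m)$ are tuples of boolean variables,
each $\bar z_h$ is a subtuple of $\bar x$, and the {\em matrix} $\psi$ is a
propositional formula.
A {\em solution} is a tuple of {\em Skolem functions}
$f_h:\Sigma^{|\bar z_h|}\to\Sigma$ for which
$\psi(\bar x,f_1(\bar z_1),\ldots,f_m(\bar z_m))$ holds under every assignment
to $\bar x$.
The problem $\satdqbf$ asks whether a given DQBF has a solution.
A variable ranging over a set of size $2^\ell$ abbreviates a block of $\ell$
boolean variables with the same quantifier and the same dependencies.

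A {\em machine} is a non-deterministic Turing machine with one two-way infinite tape.
It has states $Q$, tape alphabet $\Gamma\supseteq\Sigma\cup\{\sqcup\}$,
an initial state $\qin$, an accepting state $\qacc$ with no outgoing transitions,
and a transition relation
\[
\Delta\ \subseteq\ Q\times\Gamma\times Q\times\Gamma\times\{-1,+1\}.
\]
The transition $(p,a,q,b,d)$ applies when the state is $p$ and the scanned symbol is $a$.
It changes the state to $q$, writes $b$ and moves the head by $d$.
Adding unused states and symbols, we take $|Q|$ and $|\Gamma|$ to be powers of two.
The input $w=w_0\cdots w_{n-1}$ is placed in cells $0,\ldots,n-1$,
and the head starts on cell $0$.
For $i\geq n$ we let $w_i$ be the blank $\sqcup$.

As usual, $L\in\NEXP$ means that there are a machine $M$ and a polynomial $r$
such that every run of $M$ on an input $w$ has fewer than $2^{r(|w|)}$ steps,
and some run reaches $\qacc$ iff $w\in L$.
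We may take $r$ to have natural coefficients, with $r(n)\geq n$.

\section{The $\NEXP$-completeness of $\satdqbf$}
\label{sec:main}

\begin{theorem}[Peterson and Reif~\cite{PR79,PRA01}]
\label{theo:main}
$\satdqbf$ is $\NEXP$-complete under logarithmic-space, and hence polynomial-time,
many-one reductions.
\end{theorem}

For membership, guess the truth tables of the Skolem functions and evaluate
the matrix under every assignment to $\bar x$.
For hardness, fix $L\in\NEXP$, with $M$ and $r$ as above.
Given an input $w$ of length $n$, put $k=r(n)+1$ and $N=2^k$.

\subsection{Runs as seen from the head}

The input, and every cell that $M$ can visit, lie strictly between $-N/2$ and $N/2$.
These cells are distinct modulo $N$, so $M$ has the same runs on a circular tape
of $N$ cells. We use that tape from now on.

Add to $\Delta$ the transitions $(\qacc,a,\qacc,a,+1)$, for $a\in\Gamma$.
Then
\begin{align}
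\label{eq:long}
w\in L\quad\text{iff}\quad\text{there is a run of $N$ steps on $w$.}
\end{align}
Indeed, an accepting run can now be continued forever, while a run that avoids
$\qacc$ uses only the old transitions and has fewer than $N$ steps.

At each step, number the cells by their offset to the right of the head, modulo $N$.
For $t\in[N]$, let $p_t$ and $a_t:[N]\to\Gamma$ be the state and the tape
before step $t$.
Let $q_t$ and $b_t:[N]\to\Gamma$ be the state and the tape after this step has
written but before it has moved, and let $d_t$ be its direction.
By the definition of a step, a run of $N$ steps on $w$ is precisely a family
$(p_t,a_t,q_t,b_t,d_t)_{t\in[N]}$ with the following properties.
\begin{itemize}
\item
{\em Start.} For all $i$,
\[
(p_0,a_0(i))=(\qin,w_i).
\]
\item
{\em Write.} For all $t$, and all $i\neq 0$,
\[
(p_t,a_t(0),q_t,b_t(0),d_t)\in\Delta,\qquad a_t(i)=b_t(i).
\]
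\item
{\em Move.} For all $t<N-1$ and all $j$,
\[
(p_{t+1},a_{t+1}(j-d_t))=(q_t,b_t(j)).
\]
\end{itemize}
The last property says that when the head moves by $d_t$,
the cell at offset $j$ gets offset $j-d_t$.

\subsection{The reduction}

In Algorithm~1 the times $s,t$ and the offsets $i,j$ range over $[N]$,
while $p,q\in Q$, $a,b\in\Gamma$ and $d\in\{-1,+1\}$.
The offset $j-d$ is taken modulo $N$. The time $t+1$ is not.

\begin{center}
\begin{tabular}{|p{0.45\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Algorithm 1: From $w$ to the DQBF $\Psi_w$}\\
\hline\hline
{\bf Input:} $w\in\Sigma^*$.\\
{\bf Output:} the formula\\[4pt]
$\forall s\,\forall i\,\forall t\,\forall j\ \
\exists p(s)\,\exists a(s,i)\ \ \exists q(t)\,\exists b(t,j)\,\exists d(t)$\\[4pt]
$\phantom{{}\wedge{}}\big[\,s=0\ \to\ (p,a)=(\qin,w_i)\,\big]$\\[4pt]
${}\wedge\Big[\,(s,i)=(t,j)\ \to\
\begin{cases}
(p,a,q,b,d)\in\Delta & \text{if } i=0\\
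a=b & \text{if } i\neq 0
\end{cases}\Big]$\\[12pt]
${}\wedge\big[\,(s,i)=(t+1,j-d)\ \to\ (p,a)=(q,b)\,\big]$\\[4pt]
\hline
\end{tabular}
\end{center}

\paragraph*{Correctness}
A choice of Skolem functions for the prefix is the same thing as a family
$(p_t,a_t,q_t,b_t,d_t)_{t\in[N]}$.
Under the assignment $(s,i,t,j)$, the five existential variables take the values
\[
p_s,\quad a_s(i),\quad q_t,\quad b_t(j),\quad d_t .
\]
The premises of the three implications therefore hold exactly at the assignments
of the respective forms
\[
(0,i,t,j),\qquad (t,i,t,i),\qquad (t+1,\,j-d_t,\,t,\,j),
\]
with $t<N-1$ in the last case.
At these assignments the conclusions are {\em Start}, {\em Write} and {\em Move},
respectively.
So the solutions of $\Psi_w$ are the runs of $N$ steps on $w$.
By~(\ref{eq:long}), $\Psi_w$ is satisfiable iff $w\in L$.

\paragraph*{Size}
It remains to write the atoms of the matrix as propositional formulas.
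Equalities are tested bit by bit, and $(p,a,q,b,d)\in\Delta$ is a fixed formula.
For $k$-bit numbers $u,v$, with bit $0$ the least significant,
the relation $v\equiv u+1\pmod N$ is expressed by
\[
\suc(u,v)\ :=\ \bigwedge_{h<k}\Big(v_h\leftrightarrow
\big(u_h\oplus\textstyle\bigwedge_{\ell<h}u_\ell\big)\Big).
\]
The atoms $s=t+1$, $\ i=j-d$ and $a=w_i$ become, respectively,
\begin{gather*}
\suc(t,s)\wedge s\neq 0,\\
(d=+1\wedge\suc(i,j))\ \vee\ (d=-1\wedge\suc(j,i)),\\
\bigwedge_{h<n}(i=h\to a=w_h)\ \wedge\ \Big(a=\sqcup\ \vee\bigvee_{h<n}i=h\Big).
\end{gather*}
The matrix thus has $O(k^2+nk)$ occurrences of variables.
It can be printed with a fixed number of counters bounded by $k$,
that is, in logarithmic space.
This proves Theorem~\ref{theo:main}.\hfill$\square$

\begin{remark}
\label{rem:count}
The formula $\Psi_w$ has $4k$ universal and $2\log_2|Q|+2\log_2|\Gamma|+1$
existential boolean variables, and the latter number does not depend on $w$.
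Every accepting run extends in just one way to $N$ steps, so the solutions
of $\Psi_w$ are in bijection with the accepting runs of $M$ on $w$.
The correctness argument uses only that $N/2$ exceeds both $n$ and the running time.
For $L\in\NP$ we can therefore take $k=O(\log n)$, which recovers the bounds
noted in~\cite{CHLT22}: logarithmically many universal variables
and constantly many existential ones.
\end{remark}

\section{Succinct projections}
\label{sec:proj}

Chen et al.\ obtain the hardness of $\satdqbf$ from their characterization of $\NEXP$.
With Theorem~\ref{theo:main} proved directly, we can argue in the other direction.

\begin{definition}[\cite{CHLT22}]
Let $C(\bar x,\bar y,\bar x',\bar y')$ be a boolean circuit with
$|\bar x|=|\bar x'|=\ell$ and $|\bar y|=|\bar y'|=m$.
A function $g:\Sigma^\ell\to\Sigma^m$ {\em agrees} with $C$ if
$C(u,g(u),v,g(v))=1$ for all $u,v\in\Sigma^\ell$.
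A {\em succinct projection} for $L$ is a polynomial-time computable map
$w\mapsto C_w$ such that some function agrees with the circuit $C_w$
exactly when $w\in L$.
\end{definition}

\begin{theorem}[Chen, Huang, Lu and Tan~\cite{CHLT22}]
\label{theo:proj}
The languages with a succinct projection are exactly those in $\NEXP$.
\end{theorem}

\begin{proof}
Given a succinct projection, compute $C_w$, guess the table of $g$ and test
all pairs $u,v$.
Since $\ell$ and $m$ are polynomial in $|w|$, this takes exponential time.

Conversely, let $L\in\NEXP$ and write $\Psi_w$ in the form~(\ref{eq:dqbf}).
As in the appendix of~\cite{CHLT22}, the dependencies can be checked on pairs:
\[
C_w\ :=\ \psi(\bar x,\bar y)\ \wedge\
\bigwedge_{h=1}^m\big(\bar z_h=\bar z_h'\ \to\ y_h=y_h'\big),
\]
where $\bar z_h'$ is the subtuple of $\bar x'$ that corresponds to $\bar z_h$.
A function $g$ agrees with $C_w$ iff $\psi(u,g(u))$ holds for every $u$ and,
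for every $h$, the $h$-th bit of $g$ depends only on $\bar z_h$.
This says that the bits of $g$ form a solution of $\Psi_w$,
and a solution exists iff $w\in L$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{SW18}
C.~Scholl and R.~Wimmer, ``Dependency quantified Boolean formulas: An overview
of solution methods and applications,'' in \emph{SAT}, 2018.

\bibitem{PR79}
G.~Peterson and J.~Reif, ``Multiple-person alternation,'' in \emph{FOCS}, 1979.

\bibitem{PRA01}
G.~Peterson, J.~Reif, and S.~Azhar, ``Lower bounds for multiplayer noncooperative
games of incomplete information,'' \emph{Comput. Math. Appl.}, vol.~41,
pp. 957--992, 2001.

\bibitem{Luck16}
M.~L\"uck, ``Complete problems of propositional logic for the exponential
hierarchy,'' arXiv:1602.03050, 2016.

\bibitem{CHLT22}
F.-H. Chen, S.-C. Huang, Y.-C. Lu, and T.~Tan, ``Reducing NEXP-complete problems
to DQBF,'' in \emph{FMCAD}, 2022, pp. 199--204. Version with appendix:
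arXiv:2208.06014.

\bibitem{PY86}
C.~Papadimitriou and M.~Yannakakis, ``A note on succinct representations of
graphs,'' \emph{Inf. Control}, vol.~71, no.~3, pp. 181--185, 1986.

\bibitem{FT23}
L.-H. Fung and T.~Tan, ``On the complexity of $k$-DQBF,'' in \emph{SAT}, 2023,
pp. 10:1--10:15.

\bibitem{Cook71}
S.~Cook, ``The complexity of theorem-proving procedures,'' in \emph{STOC}, 1971,
pp. 151--158.

\bibitem{Kurka97}
P.~K\r{u}rka, ``On topological dynamics of Turing machines,''
\emph{Theor. Comput. Sci.}, vol.~174, pp. 203--216, 1997.

\bibitem{GK21}
L.~G\"aher and F.~Kunze, ``Mechanising complexity theory: The Cook-Levin theorem
in Coq,'' in \emph{ITP}, 2021, pp. 20:1--20:18.

\end{thebibliography}

\end{document}
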